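# Consensus Under Groups of Opinion Leaders: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**—Dabarera, Premaratne, Murthi, and Sarkar studied bounded confidence networks in which one or two groups of leaders drive a group of followers. Their two main theorems concern probabilistic opinions. Both assume that each leader group reaches its own consensus, and that the total weight each follower gives to the leaders is bounded away from zero. We derive both theorems from one estimate, obtained by restarting the dynamics at half time and applying the triangle inequality once. No recurrence has to be solved, and no limiting matrix has to be computed. One clause requires a correction. It asserts that the followers reach a consensus when they all divide their weight between two disagreeing groups in the same proportion. We prove this for a constant proportion, which is the case the original proof treats. The printed statement also allows a time-varying proportion, and in that generality it is false. We give a counterexample and show that, under the same hypotheses, the followers have a common limit exactly when the proportion converges.

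**Index Terms**—Consensus, opinion leaders, bounded confidence, stochastic matrices.

## I. Introduction

***Motivation.*** Agents in a social or fusion network revise their opinions by averaging over neighbors whom they trust. Some groups of agents influence the rest of the network without listening to it. It is natural to ask whether the remaining agents adopt the opinion of these leaders, and what they do when the leaders disagree. Two features complicate the question: the weights change at every step, and the leaders may settle only in the limit.

***Previous Work.*** Dabarera *et al.* [1] address this question within Dempster-Shafer (DS) theory, using bounded confidence in the sense of Hegselmann and Krause [2]. Their Theorem 1 treats one leader group, and their Theorem 2 treats two. The proof derives a recurrence for an off-diagonal block of the product of the confidence matrices. It then unrolls a recursive inequality, sums a geometric series, and assembles the limiting matrix. The argument is repeated for two groups.

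The closest earlier result we know is due to Holtz [3]. After transposition, it characterizes the convergence of block triangular products with an identity leader block and uniformly contracting follower blocks. It therefore covers leaders whose opinions never change. Its proof also rests on a recursive error inequality, which is closed by a limit superior argument. The proof in [1] can be shortened in the same way, or by the standard lemma on sequences satisfying $u_{k+1}\le\rho u_k+o(1)$ [4]. Related leader-follower models are studied in [5], [6].

The ideas we use are classical. Splitting a product at an intermediate time is a standard device for nonhomogeneous Markov chains [7]. The fixed vectors below are harmonic functions in the Markov chain sense [8]. Averaging inequalities, of which Theorem 3 uses a simple instance, are developed in [9]. None of our proofs depends on a result from these works.

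***Contributions.*** Under the hypotheses of [1] on the leaders and on the followers' weights, we obtain the following.

**(1)** A direct estimate (Lemma 1) replaces the recursive argument. Theorems 1 and 2 of [1], with constant proportions in part (ii) of the latter, then follow by exhibiting a vector that every confidence matrix fixes.

**(2)** Theorem 2(ii) of [1] fails for arbitrary time-varying proportions. Theorem 3 determines exactly when its conclusion holds.

**(3)** The same estimate gives the results on Dirichlet opinions that [1] states without proof, under the decay condition imposed there and again with constant proportions.

***Organization of Paper.*** Section II fixes notation, and Section III recalls the model. Section IV contains the proofs. Section V gives the counterexample and discusses the estimate.

## II. Preliminaries

We write $\|\cdot\|$ for the $\infty$-norm of a vector and for the induced matrix norm, which is the largest absolute row sum. The all-ones vector is $\mathbf 1$, and $[u;w]$ denotes $u$ stacked above $w$. Vector inequalities are entrywise.

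***Relevant Notions from DS Theory.*** An opinion on $\Theta=\{\theta_1,\dots,\theta_M\}$ assigns nonnegative masses with total $1$ to the nonempty subsets of $\Theta$. It is *probabilistic* if only singletons carry mass. It is *Dirichlet* if only singletons and $\Theta$ carry mass.

***Relevant Notions from Stochastic Matrix Theory.*** A nonnegative square matrix $W$ is *stochastic* if $W\mathbf 1=\mathbf 1$. Such a matrix has norm $1$ and preserves vector inequalities. Products of stochastic matrices are stochastic. For any sequence of square matrices we write $W_{n:m}=W_nW_{n-1}\cdots W_m$, with $W_{n:m}=I$ when $n<m$.

## III. Modeling of Opinion Dynamics

### A. Bounded Confidence

In the model of [1], $N$ agents occupy the nodes of a directed graph that may vary with time. Agent $i$ holds the opinion $m_i(\cdot)_k$ at time $k\ge0$. It listens to those in-neighbors whose opinions lie within distance $\varepsilon_i$ of its own. Distances take values in $[0,1]$, so the choice $\varepsilon_i=1$ excludes no neighbor.

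### B. Opinion Updating and Consensus Formation

Fix a singleton $\theta_p$, and let

$$x_k=[m_1(\theta_p)_k,\dots,m_N(\theta_p)_k]^T\in[0,1]^N .$$

For probabilistic opinions, the conditional update equation of [1] takes the form

$$x_{k+1}=W_kx_k, \tag{1}$$

where the *confidence matrix* $W_k$ is stochastic and is the same for every $p$. A *cautious* agent keeps its opinion. A *receptive* agent gives weight $\alpha_{i,k}$ to itself and shares the remainder equally among the agents to whom it listens.

The matrices $W_k$ depend on the opinions, but along a given trajectory they form a fixed sequence. Our theorems hold for any stochastic sequence that meets their hypotheses. Each argument is applied to one singleton at a time.

**Definition 1 (Consensus).** A set of agents *reaches a consensus* if their opinions converge to a common limit.

The definition in [1] also mentions vanishing pairwise distances. For a proper subset of the agents, that requirement is weaker. Our counterexample violates both requirements.

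## IV. Opinion Dynamic Chains with Opinion Leaders

### A. Probabilistic Agent Opinions

**Definition 2 (Opinion Dynamics Chains [1]).** The system (1) is an *opinion dynamics chain driven by one group (1-ODC)* if, for a fixed partition of the agents into leaders and followers,

$$W_k=\begin{bmatrix}A_k&0\\ C_k&D_k\end{bmatrix}\quad\text{for all }k. \tag{2}$$

It is *driven by two groups (2-ODC)* if, in addition, the leaders split into two fixed groups with

$$A_k=\begin{bmatrix}A_k^{(1)}&0\\0&A_k^{(2)}\end{bmatrix},\qquad C_k=\begin{bmatrix}C_k^{(1)}&C_k^{(2)}\end{bmatrix}.$$

Superscripts $L$ and $F$ denote the leader and follower parts of a vector. All the analysis needed for the two main theorems is contained in the following lemma.

**Lemma 1.** *Assume (1) and (2), with $\|D_k\|\le\rho<1$ for all $k$. Let $h\in[0,1]^N$ and $\delta_m=\|x_m^L-h^L\|$. Then*

$$\|x_n-W_{n-1:m}h\|\le\delta_m+\rho^{\,n-m},\qquad 0\le m<n. \tag{3}$$

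*In particular, if $W_kh=h$ for all $k$ and $x_k^L\to h^L$, then $x_k\to h$.*

*Proof.* Write $x_m-h=[u;w]$, so that $\|u\|=\delta_m$ and $\|w\|\le1$. Each $W_k$ maps $[0;y]$ to $[0;D_ky]$. Hence

$$W_{n-1:m}(x_m-h)=W_{n-1:m}\,[u;0]+[0;D_{n-1:m}w]. \tag{4}$$

The left side equals $x_n-W_{n-1:m}h$. The two terms on the right have norms at most $\delta_m$ and $\rho^{n-m}$. This proves (3). For the last assertion, take $m=\lfloor n/2\rfloor$. ∎

#### 1) One Leader Group

**Theorem 1** ([1, Theorem 1]). *Suppose that a 1-ODC satisfies*

**(a)** *$A_{n:0}\to\mathbf 1v^T$ for a stochastic vector $v$, and*

**(b)** *$\|D_k\|\le\rho<1$ for all $k$.*

*Then all the agents reach a consensus at the consensus opinion of the leaders.*

*Proof.* By (a), $x_k^L\to a\mathbf 1$, where $a=v^Tx_0^L$. Every $W_k$ fixes $h=a\mathbf 1$, so Lemma 1 applies. ∎

#### 2) Two Leader Groups

The *proportionality condition* of [1] asks for numbers $\lambda_k^{(1)},\lambda_k^{(2)}\in(0,1)$ such that

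$$\lambda_k^{(1)}+\lambda_k^{(2)}=1,\qquad \lambda_k^{(1)}C_k^{(1)}\mathbf 1=\lambda_k^{(2)}C_k^{(2)}\mathbf 1\quad\text{for all }k. \tag{5}$$

**Theorem 2** ([1, Theorem 2], with constant proportions in (ii)). *Suppose that a 2-ODC satisfies*

**(a)** *$A_{n:0}^{(r)}\to\mathbf 1v_r^T$ for stochastic vectors $v_r$, $r=1,2$, and*

**(b)** *$\|D_k\|\le\rho<1$ for all $k$.*

*Then the following hold.*

**(i)** *All the agents reach a consensus iff the two leader groups have the same consensus opinion.*

**(ii)** *If (5) holds with $\lambda_k^{(r)}=\lambda^{(r)}$ independent of $k$, then the followers reach a consensus.*

*Proof.* By (a), $x_k^L\to[a\mathbf 1;b\mathbf 1]$ for some $a,b\in[0,1]$.

**(i)** A consensus requires $a=b$ for every singleton. Conversely, when $a=b$, apply Lemma 1 with $h=a\mathbf 1$.

**(ii)** Let $c=\lambda^{(2)}a+\lambda^{(1)}b$ and $h=[a\mathbf 1;b\mathbf 1;c\mathbf 1]$. The rows of $W_k$ sum to $1$. Therefore $W_kh-h$ has leader part $0$ and follower part

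$$(a-c)\,C_k^{(1)}\mathbf 1+(b-c)\,C_k^{(2)}\mathbf 1=(a-b)\big(\lambda^{(1)}C_k^{(1)}\mathbf 1-\lambda^{(2)}C_k^{(2)}\mathbf 1\big). \tag{6}$$

This vanishes by (5), so Lemma 1 gives $x_k\to h$. ∎

This completes the proof of the two main theorems. When $a\ne b$, the value $c$ lies strictly between $a$ and $b$, so the followers form a third opinion cluster. Corollaries 1 and 2 of [1] are the cases in which each leader group is a single cautious agent.

#### 3) Time-Varying Proportions

The statement of Theorem 2(ii) in [1] lets $\lambda_k^{(r)}$ depend on $k$. Its proof, however, holds these numbers fixed as time advances, and they appear as constants in its formula for the limit. Section V-A shows that some restriction is unavoidable. The next theorem decides every case covered by the printed hypotheses.

**Theorem 3.** *Suppose that a 2-ODC satisfies (5) and hypotheses (a) and (b) of Theorem 2, and that the two leader groups have different consensus opinions. Then the followers reach a consensus iff $\lambda_k^{(1)}$ converges.*

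*Proof.* With $a$ and $b$ as above, define

$$c_k=\lambda_k^{(2)}a+\lambda_k^{(1)}b,\qquad h(c)=[a\mathbf 1;b\mathbf 1;c\mathbf 1],\qquad g_k=C_k\mathbf 1\ge(1-\rho)\mathbf 1 .$$

By (5), $C_k^{(1)}\mathbf 1=\lambda_k^{(2)}g_k$ and $C_k^{(2)}\mathbf 1=\lambda_k^{(1)}g_k$. Substituting into the left side of (6) gives, for every $c$,

$$W_kh(c)-h(c)=[\,0;\,0;\,(c_k-c)\,g_k\,]. \tag{7}$$

Suppose that $\lambda_k^{(1)}$ converges, and put $s_m=\sup_{k\ge m}c_k$. By (7), $W_kh(s_m)\le h(s_m)$ for all $k\ge m$. Hence $W_{n-1:m}h(s_m)\le h(s_m)$. The reverse inequality holds with the infimum in place of the supremum. By (3), every entry of $x_n^F$ therefore lies within $\delta_m+\rho^{n-m}$ of the interval

$$\Big[\inf_{k\ge m}c_k,\ \sup_{k\ge m}c_k\Big],$$

where $\delta_m=\|x_m^L-[a\mathbf 1;b\mathbf 1]\|\to0$. Taking $m=\lfloor n/2\rfloor$ shows that every entry tends to $\lim_k c_k$.

Conversely, suppose that the followers reach a consensus, and choose a singleton for which $a\ne b$. Then $x_k\to h(c)$ for some $c$. By (7) and (1),

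$$(1-\rho)|c_k-c|\le\|W_kh(c)-h(c)\|\le\|h(c)-x_k\|+\|x_{k+1}-h(c)\|\to0 .$$

Thus $\lambda_k^{(1)}=(c_k-a)/(b-a)$ converges. ∎

For two fixed leaders, the criterion of Holtz [3, Theorem 2.1] likewise reduces to convergence of the proportions. Theorem 3 is its counterpart for evolving leader groups, and the converse above follows the same idea as hers.

### B. Dirichlet Agent Opinions

Let $z_{i,k}=m_i(\Theta)_k$. For $j\ne i$, let $\mu_{ij,k}\ge0$ be the share of $1-\alpha_{i,k}$ that agent $i$ allots to agent $j$. For Dirichlet opinions, the dynamics in [1] are $x_{k+1}=\breve W_kx_k$, with the entries below. The last column lists the update parameters that [1] attaches to $\Theta$.

| Agent $i$ | $\breve w_{ii,k}$ | $\breve w_{ij,k}$, $j\neq i$ | $\beta_{ij}(\Theta)_k$ |
|---|---|---|---|
| receptive | $\alpha_{i,k}$ | $\mu_{ij,k}(1+z_{j,k})$ | $\mu_{ij,k}z_{j,k}$ |
| cautious | $1$ | $\mu_{ij,k}z_{i,k}$ | $\mu_{ij,k}z_{i,k}$ |

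**Corollary 1** ([1, Corollaries 3 and 4], with constant proportions). *Consider one or two cautious Dirichlet leaders with receptive Dirichlet followers. Suppose that*

**(a)** *$\alpha_{i,k}+\sum_{j\ne i}\beta_{ij}(\Theta)_k\le\sigma<1$ for all $i$ and $k$, and*

**(b)** *the follower block of $\breve W_k$ has norm at most $\rho<1$ for all $k\ge K$.*

*Then the leaders' opinions converge, and the following hold.*

**(i)** *All the agents reach a consensus iff there is one leader or the two leaders have the same limit.*

**(ii)** *With two leaders, the followers reach a consensus if the follower rows of $\breve W_k$ satisfy (5) with constant proportions for $k\ge K$.*

*Proof.* Summing the update over all singletons gives

$$z_{i,k+1}=\alpha_{i,k}z_{i,k}+\sum_{j\ne i}\beta_{ij}(\Theta)_k\,z_{j,k},$$

so $z_{i,k}\le\sigma^k$ by (a). The leaders' singleton masses are nondecreasing and bounded, so they converge. The necessity in (i) is then immediate.

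Form $W_k$ by setting every $z$ in the table to zero. This matrix is stochastic and has the form (2), with $\|D_k\|\le\rho$ for $k\ge K$. Moreover, $\|\breve W_k-W_k\|\le\sigma^k$.

Choose $h$ as in the proofs of Theorems 1 and 2. In case (i), $W_kh=h$. In case (ii), (6) gives $\|W_kh-h\|\le\sigma^k$ for $k\ge K$. In both cases,

$$x_{k+1}-h=W_k(x_k-h)+r_k,\qquad\|r_k\|\le2\sigma^k\quad(k\ge K).$$

Stochastic matrices do not enlarge the terms $r_k$. Hence, by the identity (4),

$$\|x_n-h\|\le\delta_m+\rho^{\,n-m}+\frac{2\sigma^m}{1-\sigma},\qquad K\le m<n .$$

Taking $m=\lfloor n/2\rfloor$ gives $x_n\to h$. ∎

## V. Examples and Discussion

### A. Alternating Proportions

Take six receptive agents with probabilistic opinions on $\Theta=\{\theta_1,\theta_2\}$, and let every $\varepsilon_i=1$. Each leader group consists of two agents who listen only to each other, with self-weight $1/2$. Thus $A_k^{(r)}=\frac12\mathbf 1\mathbf 1^T$, and hypothesis (a) of Theorem 2 holds. The first group assigns mass $1$ to $\theta_1$, and the second assigns mass $0$.

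The two followers have self-weights $1/2$ and $1/4$, and they do not listen to each other. Thus $D_k=\operatorname{diag}(1/2,1/4)$, and hypothesis (b) holds. At even times, each follower listens to both members of the first group and to one member of the second. At odd times, the two groups exchange roles. Condition (5) then holds with $\lambda_k^{(2)}=2/3$ for even $k$ and $\lambda_k^{(2)}=1/3$ for odd $k$.

A follower with self-weight $\alpha$ updates its mass for $\theta_1$ by $y_{k+1}=\alpha y_k+(1-\alpha)\lambda_k^{(2)}$. Direct substitution verifies the following periodic trajectories.

| Follower | $y_k$, $k$ even | $y_k$, $k$ odd |
|---|---|---|
| $\alpha=1/2$ | $4/9$ | $5/9$ |
| $\alpha=1/4$ | $2/5$ | $3/5$ |

Neither follower converges, and their masses differ by $2/45$ at every step. All the printed hypotheses of [1, Theorem 2(ii)] hold, but its conclusion fails under either notion of consensus.

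### B. Speed of Convergence

Convergence speed is raised in [1] as a topic for further work. For the limits $h$ found in Theorems 1 and 2, inequality (3) reads

$$\|x_n-h\|\le\min_{0\le m<n}\big(\delta_m+\rho^{\,n-m}\big).$$

When the leaders are cautious, $\delta_m=0$ and the bound is $\rho^n$. It is attained by one leader at $0$ and one follower who starts at $1$ with self-weight $\rho$.

### C. Followers Who Do Not Listen to a Leader

Hypothesis (b) forces every follower to listen directly to some leader at every step. The identity (4) does not need this, and it always yields (3) with $\|D_{n-1:m}\|$ in place of $\rho^{n-m}$. Let $n\to\infty$ and then $m\to\infty$. It follows that Theorems 1 and 2 remain true when (b) is weakened to

$$\lim_{n\to\infty}D_{n:m}=0\quad\text{for every }m .$$

For example, take a directed path from a leader through two followers, each with self-weight $1/2$. Here $\|D\|=1$, so (b) fails. However, $\|D^n\|=(n+1)2^{-n}\to0$, so the weaker condition holds.

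## VI. Conclusion

The consensus theorems of [1] follow from one observation. After a restart, the error contributed by the leaders cannot grow, while the error contributed by the followers decays. When each leader group reaches its own consensus and the follower blocks contract uniformly, it therefore suffices to extend the leaders' limit to a vector fixed by every confidence matrix. Such a vector exists for one group, for two groups that agree, and for two groups weighted in a constant proportion. If the groups disagree and the shared proportion varies with time, the followers reach a consensus exactly when that proportion converges.
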